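# Asymptotic Normality at the Minimax Rate in Multivariate Regression Discontinuity Designs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the treatment effect at a point of the assignment boundary when there are several running variables. Sawada, Ishihara, Kurisu and Matsuda (2024) prove that the bivariate local-linear estimator is asymptotically normal at a flat boundary point, at a rate no faster than $n^{-1/3}$. We extend their theorem to a two-step estimator that contains theirs as a special case. It uses the smoothness $\gamma$ of the effect along the boundary separately from the smoothness $s\le\gamma$ of the outcome regressions. We prove a Berry–Esseen bound that needs no continuous density and allows corners, cusps and fractal boundaries. For a piecewise smooth boundary without cusps in the plane, the error is of order
$$\max\{n^{-1/(2+1/\gamma+1/s)},\ n^{-2/(2+1/\gamma+3/s)}\},$$
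and we show that this is the minimax rate for all $s$ and $\gamma$. For $s=2$, it moves from $n^{-1/3}$ toward the univariate rate $n^{-2/5}$ as $\gamma$ grows. The conventional estimator does not attain this gain, whatever its degree and bandwidths.

## 1 Introduction

In a multivariate regression discontinuity (RD) design, a unit is treated when its vector of running variables falls in a known region. A scholarship, for instance, may require both a high test score and low family wealth. Such a rule identifies a treatment effect at each point of the boundary of the region. College attendance may depend on the two scores in a complicated way, while the effect of the scholarship changes slowly along the boundary.

Existing estimators fit one polynomial on each side of the boundary, in a *single window* around the point of interest. Sawada, Ishihara, Kurisu and Matsuda (2024, Theorem 2.1; henceforth SIKM) establish asymptotic normality of the local-linear version with bandwidths $(h_1,h_2)$. They assume a locally flat boundary, a continuous positive density and continuous variances. Their bandwidth conditions force $\sqrt{nh_1h_2}=O(n^{1/3})$.

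However, a single window must be small enough in every direction for a polynomial to approximate the *outcome regressions*. Smoothness of the *effect* does not allow a longer window, because treated and control units need not be spread along the boundary in the same way (Proposition 2.1).

In this study, we estimate the jump in many small windows and then smooth these estimates along the boundary. We obtain three results.

1. **Normal approximation** (Theorem 2.1). A finite-sample bound holds under two polynomial inequalities on the design. With one window, it extends the SIKM theorem to corners, cusps, and discontinuous densities and variances. With many windows, the smoothing range along the boundary is limited only by $\gamma$.
2. **Optimal rate** (Theorem 3.1). For regular boundaries of dimension $\kappa$, we find the minimax rate for all $s\le\gamma$ when $\kappa\le2$. This covers two running variables, and surfaces for three. For larger $\kappa$, it covers $s\le1$ and $s\ge\kappa/2$. The rate beats the conventional one exactly when $\gamma>s$, and $\gamma$ need not be known (Corollary 3.1).
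3. **Explicit limit** (Theorem 3.2). In the setting of SIKM, we give the bias and variance constants at the faster rate.

The closest study besides SIKM is Cattaneo, Titiunik and Yu (2025). They develop pointwise and uniform inference for the single-window estimator of degree $p$, with pointwise error of order $(nh^2)^{-1/2}+h^{p+1}$. Their main text assumes a continuous density and a polygonal boundary, and their supplement allows more general boundaries. We improve on the pointwise rate and do not study uniform bands.

Several of our tools have precedents. Bertanha (2020) smooths first-step RD estimates across many cutoffs of a scalar score, and Fan and Zhang (1999) use two steps to exploit unequal smoothness. Frölich and Huber (2019) and Chen and Gao (2025) obtain faster rates for averages, whereas our target is the effect at one point. Under overlap, minimax rates for an effect that is smoother than the baseline are studied by Gao and Han (2020), Kennedy et al. (2024) and Hou and Li (2026). Like Gao and Han, we discard badly matched observations. Our design conditions resemble the Bernstein–Markov conditions that Bertin and Klutchnikoff (2026) use for density estimation on singular domains.

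Section 2 introduces the estimator and the main theorem. Section 3 derives rates and constants, and Section 4 concludes. The longer proofs are in the appendices.

## 2 Methods

### 2.1 Set up and identification

We observe i.i.d. pairs $(Y_i,R_i)$, $i\le n$, with $R_i\in\mathbb R^d$ and $d\ge2$. The treated region $\mathcal T_+$ is a known Borel set, $\mathcal T_-$ is its complement, and $\mathcal B$ is their common boundary. The model is
$$Y_i=m_\pm(R_i)+\varepsilon_i\quad\text{if }R_i\in\mathcal T_\pm,\qquad E[\varepsilon_i\mid R_i]=0.$$
When $m_\pm$ are the conditional means of the potential outcomes and are continuous, the jump $\theta(z)=m_+(z)-m_-(z)$ is the average treatment effect at $z\in\mathcal B$ (Keele and Titiunik, 2015). The target is $\theta(c)$ for a given $c\in\mathcal B$. We place the origin at $c$.

Write $|\cdot|$ for the maximum norm and $I(z,t)=\{r:|r-z|\le t\}$. For a polynomial $Q$, let $\|Q\|_*$ be the Euclidean norm of its nonconstant coefficients, with bilinear form $\langle\cdot,\cdot\rangle_*$. A function on a cube belongs to $\mathcal H^s(M)$ if its partial derivatives of order less than $s$ are bounded by $M$, and its Taylor polynomial of degree $\lceil s\rceil-1$ at any $z$ has error at most $M|r-z|^s$ at any $r$.

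Fix $0<s\le\gamma<\infty$, $\delta\in(0,1]$ and $M\ge2^{d+3}$.

**Assumption 2.1.** On $I(0,1)$:

- (a) $m_+,m_-\in\mathcal H^s(M)$.
- (b) Some polynomial $Q_\theta$ of degree less than $\gamma$, with $\|Q_\theta\|_*\le M$, satisfies $|\theta(z)-Q_\theta(z)|\le M|z|^\gamma$ for $z\in\mathcal B$.
- (c) $E[\varepsilon_i^2\mid R_i]\ge1/M$ and $E[|\varepsilon_i|^{2+\delta}\mid R_i]\le M$.

Condition (b) concerns only the boundary. When $\gamma=s$, it follows from (a) after enlarging $M$. The SIKM theorem corresponds to $s=\gamma=2$.

Let $\mathcal P(s,\gamma)$ be the set of distributions that satisfy Assumption 2.1 and under which $R_i$ has a density with values in $[1/M,M]$ on $I(0,1)$.

### 2.2 Issues in Single-Window Estimators

Let $K:\mathbb R^d\to[0,1]$ be a measurable kernel that vanishes outside $(-1,1)^d$. Put $H=\operatorname{diag}(h_1,\dots,h_d)$ and $h=\max_k h_k$. The single-window estimator $\hat\theta_{\rm LP}$ fits a polynomial of degree $p$ on each side with weights $K(H^{-1}R_i)$ and subtracts the intercepts. Its worst-case rate does not improve even when the effect is constant.

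**Proposition 2.1.** *Let $d=2$ and $\mathcal T_+=\{r_2>0\}$, and let $K$ have a positive integral over each side. Fix any $p$ and any nonrandom bandwidths with $h\to0$ and $nh_1h_2\to\infty$. There are $\eta>0$ and distributions $P_n$, with continuous densities and $\theta\equiv0$, that lie in every $\mathcal P(s,\gamma)$ and satisfy*
$$\liminf_n P_n\big(|\hat\theta_{\rm LP}|\ge\eta\, n^{-s/(2s+2)}\big)\ge1/4.$$

*Proof.* By passing to subsequences, assume $h=h_k$ for a fixed $k$. For a positive function $g$, let $F_\pm(g)$ be the intercept of the least-squares projection of $\sin u_k$ on polynomials of degree $p$, under the weight $K(u)g(u)1\{\pm u_2>0\}$. Differentiating the normal equations gives
$$\frac{d}{dt}F_+(1+t\xi)\Big|_{t=0}=\int_{u_2>0}\xi K P_0\,(\sin u_k-P_1)\,du$$
for polynomials $P_0\ne0$ and $P_1$. The function $P_0(\sin u_k-P_1)$ is analytic and not identically zero, so it is nonzero almost everywhere. Hence the derivative is nonzero for some continuous $\xi$ with compact support in $(-1,1)\times(0,1)$. This perturbation leaves $F_-$ unchanged. Thus some $g=1+t\xi$ with values in $[1/2,3/2]$ has $F_+(g)\neq F_-(g)$.

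Take a density proportional to $g(H^{-1}r)$ on $I(0,1)$, standard normal errors, and $m_+=m_-=ah^s\sin(r_k/h)$ with a small constant $a>0$. Given the running variables, $\hat\theta_{\rm LP}$ is normal. By the law of large numbers, its mean is $ah^s\{F_+(g)-F_-(g)+o_p(1)\}$. The treated weights sum to one, so its variance is at least a constant times $1/(nh^2)$ with probability tending to one.

A normal variable exceeds in absolute value its absolute mean plus half its standard deviation with probability above $1/4$. Finally, $h^s+(nh^2)^{-1/2}\ge n^{-s/(2s+2)}$. ∎

The densities in this proof have no common modulus of continuity. The proposition makes no claim about classes of smooth densities.

### 2.3 The Two-Step Estimator

Choose nonrandom *anchors* $z_1,\dots,z_J\in\mathcal B\cap I(0,b)$, where $b+h\le1$. Put $K_j(r)=K(H^{-1}(r-z_j))$, and require the windows $\{K_j>0\}$ to be disjoint. Let $U_{j\pm}=\{K_j>0\}\cap\mathcal T_\pm$, and let $n_{j\pm}$ be the number of observations in $U_{j\pm}$.

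**First step.** In each $U_{j\pm}$, fit a polynomial of degree $p$ by least squares with weights $K_j(R_i)$. Call this half-window *usable* if the fitted value at $z_j$ is uniquely determined and, written as $\sum_{R_i\in U_{j\pm}}w_{ji}Y_i$, satisfies
$$\max_i|w_{ji}|\le A/n_{j\pm}.$$
Here $A$ is a fixed constant. If both halves are usable, let $\hat\theta_j$ be the treated fitted value minus the control one, and put $\omega_j=\min(n_{j+},n_{j-})$. Otherwise put $\hat\theta_j=\omega_j=0$.

**Second step.** Let $\hat N=\sum_j\omega_j$ and $\rho>0$. Among polynomials of degree at most $q$, let $\hat Q$ minimize
$$\frac1{\hat N}\sum_j\omega_j\{\hat\theta_j-Q(z_j)\}^2+\rho^2\|Q\|_*^2.$$
The estimator is $\hat\theta=\hat Q(0)$, with $\hat\theta=0$ if $\hat N=0$. The penalty is needed because polynomials can be collinear, or nearly so, on $\mathcal B$.

The estimator has the form $\sum_iW_iY_i$, with weights that depend only on $\mathbf R=(R_1,\dots,R_n)$. Define
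$$B_n=E[\hat\theta\mid\mathbf R]-\theta(c),\qquad V_n=\operatorname{Var}(\hat\theta\mid\mathbf R),\qquad \hat V_n=\sum_iW_i^2(Y_i-\bar Y_i)^2,$$
where $\bar Y_i$ is the $W^2$-weighted mean of the outcomes on the same side as $R_i$.

To state the design conditions, put
$$\bar\omega_j=E\min(n_{j+},n_{j-}),\qquad N=\sum_j\bar\omega_j,\qquad \|Q\|^2=\frac1N\sum_j\bar\omega_jQ(z_j)^2+\rho^2\|Q\|_*^2.$$
The effective sample size $N$ is the expected number of disjoint treated–control pairs that share a window. The largest leverage of an anchor is $\Lambda=\max_j\sup_{Q\neq0} Q(z_j)^2/\|Q\|^2$, where $\deg Q\le q$.

**Assumption 2.2.** Every $\bar\omega_j$ is positive, and:

- (a) For each half-window and each polynomial $P$ of degree at most $p$,
$$P(r)^2\le M\,E[K_j(R_i)P(R_i)^2\mid R_i\in U_{j\pm}]$$
at $r=z_j$ and on the support of this conditional law.
- (b) $Q(0)^2\le M\|Q\|^2$ for each polynomial $Q$ of degree at most $q$.
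- (c) Either $p=0$ or $\min_j\bar\omega_j\ge2k_0$, where $k_0=k_0(d,p,M)$ is the constant in Step 1 of Appendix A.

No density is assumed, and the two sides may carry very different masses. The number of observations per window need not diverge. When $p=0$, most windows may be empty.

**Theorem 2.1 (Asymptotic normality of the two-step estimator).** *Let Assumptions 2.1 and 2.2 hold, with $p\ge s-1$, $q\ge\gamma-1$ and $A\ge2M$. There are a constant $C=C(d,p,q,\delta,M,A)$ and an event $\mathcal E$ determined by $\mathbf R$, with $P(\mathcal E^c)\le C\Lambda/N$, on which*
$$|B_n|\le\bar B_n\le C(h^s+b^\gamma+\rho),\qquad \frac1{CN}\le V_n\le\frac CN,$$
$$\sup_x\left|P\left(\frac{\hat\theta-\theta(c)-B_n}{\sqrt{V_n}}\le x\,\Big|\,\mathbf R\right)-\Phi(x)\right|\le C\left(\frac\Lambda N\right)^{\delta/2}.$$
*Here $\bar B_n$ is the statistic in (A.5), and $\Lambda\le C(1+b^2/\rho^2)$. Along any sequence of such models with $b+h\to0$ and $N/\Lambda\to\infty$, we have $\hat V_n/V_n\to_p1$ and*
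$$\frac{\hat\theta-\theta(c)-B_n}{\sqrt{\hat V_n}}\ \xrightarrow{d}\ \mathcal N(0,1).$$

Consequently, the interval
$$\hat\theta\pm\big\{\bar B_n+\Phi^{-1}(1-\alpha/2)\hat V_n^{1/2}\big\}\tag{2.1}$$
has asymptotic coverage at least $1-\alpha$, uniformly over these models. It is bias-aware in the sense of Armstrong and Kolesár (2018), and it uses $s$, $\gamma$ and $M$. The term $\bar B_n$ can be dropped if $N(h^s+b^\gamma+\rho)^2\to0$.

**Remark 2.1 (One window).** If $c$ is the only anchor, then $\hat\theta=\hat\theta_{\rm LP}$ on $\mathcal E$, Assumption 2.2(b) is automatic, and $\Lambda=1$. The density, boundary and kernel conditions of SIKM imply Assumption 2.2(a) for small $h$, with $N\asymp nh_1\cdots h_d$. For positive variances at $c$, Theorem 2.1 therefore gives their normal limit whenever $h\to0$ and $nh_1\cdots h_d\to\infty$. Their bias and variance formulas are the leading terms of $B_n$ and $V_n$.

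**Remark 2.2 (Cusps).** Assumption 2.2(a) is invariant under linear changes of coordinates. Consider $\mathcal T_+=\{r_1>0,\ 0<r_2<r_1^k\}$ with $k>1$, one window at the tip, and $h_1=h_2=h$. Let the density be bounded above and below, and let $K$ be bounded below near the origin. The map $r\mapsto(r_1/h,r_2/h^k)$ sends $\mathcal T_+\cap(-h,h)^2$ to a fixed set. Equivalence of norms on polynomials then verifies (a) on the treated side, and Step 2 of Appendix B verifies it on the control side. Theorem 2.1 applies with $N\asymp nh^{k+1}\to\infty$, although the treated fraction of the window vanishes.

## 3 Rates and Bandwidths

### 3.1 Minimax Rate

**Assumption 3.1.** There are $\kappa\in[d-1,d)$ and a measure $\mu$ on $\mathcal B$ such that, for all $z\in\mathcal B\cap I(0,1)$ and $0<t\le1$:

- (a) Each of $\mathcal T_\pm\cap I(z,t)$ has volume at least $t^d/M$.
- (b) $t^\kappa/M\le\mu(I(z,t))\le Mt^\kappa$.
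- (c) If $\kappa=d-1$, there is a map $\zeta:[0,1]^{d-1}\to\mathcal B$ with $\zeta(0)=c$, components in $\mathcal H^\gamma(M)$, and $|u-u'|/M\le|\zeta(u)-\zeta(u')|\le M|u-u'|$.

Condition (c) asks for one smooth piece of the boundary that touches $c$, so $c$ may be a corner. Fractal boundaries such as the Koch snowflake have $\kappa>d-1$ and need no such piece. Define
$$\tau_n=\tau_n(\gamma)=\max\left\{n^{-\frac1{2+\kappa/\gamma+(d-\kappa)/s}},\ n^{-\frac2{2+\kappa/\gamma+(2d-\kappa)/s}}\right\}.$$
The first term attains the maximum exactly when $\kappa(1/s-1/\gamma)\le2$.

**Theorem 3.1 (Minimax rate).** *Let Assumption 3.1 hold.*

*(i) Suppose that*
$$s\le1\quad\text{or}\quad\kappa(1/s-1/\gamma)\le2,\tag{3.1}$$
*which is always true when $\kappa\le2$. Let $K$ be bounded below by a positive constant near the origin. Take the anchors of Appendix B and*
$$p=\lceil s\rceil-1,\quad q=\lceil\gamma\rceil-1,\quad h_1=\dots=h_d=C_0\tau_n^{1/s},\quad b=C_0\tau_n^{1/\gamma},\quad\rho=b^\gamma,$$
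*with $A$ and $C_0$ large enough. Then all conclusions of Theorem 2.1 hold uniformly over $\mathcal P(s,\gamma)$, with $N\asymp\tau_n^{-2}$. In particular, $\hat\theta-\theta(c)$ and the length of (2.1) are uniformly $O_p(\tau_n)$.*

*(ii) For all $s\le\gamma$, there is $a>0$ such that, for large $n$,*
$$\inf_{\tilde\theta}\ \sup_{P\in\mathcal P(s,\gamma)}P\big(|\tilde\theta-\theta(c)|\ge a\tau_n\big)\ge1/4,$$
*where the infimum is over all estimators. This remains true if the density must be continuous on $I(0,1)$.*

At $\gamma=s$, the rate is the conventional $n^{-s/(2s+d)}$, so by (ii) a faster rate requires a smoother effect. Table 1 shows the gain. For fixed $\gamma>s$, the first term of $\tau_n$ decreases in $\kappa$, because a rougher boundary has more observations near it.

*Table 1. Minimax exponents $-\log\tau_n/\log n$ for $s=2$.*

| Boundary | $\gamma=2$ (conventional) | $\gamma=4$ | $\gamma\to\infty$ |
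|---|---|---|---|
| Curve, $d=2$ | 1/3 | 4/11 | 2/5 |
| Surface, $d=3$ | 2/7 | 1/3 | 2/5 |
| Hypersurface, $d=5$ | 2/9 | 2/7 | 2/5 |
| Koch snowflake, $d=2$ | 1/3 | 0.373 | 0.422 |

For estimation, one need not know $\gamma$. We use Lepski's (1990) method in the interval form of Goldenshluger and Nemirovski (1997).

**Corollary 3.1.** *Let Assumption 3.1 and (3.1) hold for $\bar\gamma\ge s$, and fix $\alpha\in(0,1)$. There are one estimator $\tilde\theta$ and a constant $C$ such that, for every $\gamma\in[s,\bar\gamma]$,*
$$\limsup_n\sup_{P\in\mathcal P(s,\gamma)}P\left(|\tilde\theta-\theta(c)|>C\tau_n(\gamma)\sqrt{\log\Big(2+\log_2\frac{\tau_n(s)}{\tau_n(\gamma)}\Big)}\right)\le\alpha.$$

Thus nothing is lost in rate when $\gamma=s$, and at most a factor $\sqrt{\log\log n}$ is lost otherwise.

*Proof.* Define $\gamma_k\in[s,\bar\gamma]$ by $\tau_n(\gamma_k)=2^{-k}\tau_n(s)$, for the $O(\log n)$ integers $k\ge0$ for which this is possible. Let $\hat\theta^{(k)}$ be tuned for $\gamma_k$, but with $q=\lceil\bar\gamma\rceil-1$. Appendix B applies with constants free of $k$, because $\rho\ge b^{\bar\gamma}$. It bounds $\Lambda/N$ by a negative power of $n$.

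Put $t_k=C_\alpha\tau_n(\gamma_k)\sqrt{\log(k+2)}$, and let $k^*$ be the last index with $\gamma_k\le\gamma$. For large $C_\alpha$, Theorem 2.1 gives
$$P(|\hat\theta^{(k)}-\theta(c)|>t_k)\le\alpha(k+2)^{-2}+o(1/\log n)$$
uniformly in $k\le k^*$. Let $\tilde\theta$ be the midpoint of the last nonempty intersection $\bigcap_{l\le k}[\hat\theta^{(l)}-t_l,\hat\theta^{(l)}+t_l]$. With probability at least $1-\alpha-o(1)$, all intervals up to $k^*$ contain $\theta(c)$. Then $|\tilde\theta-\theta(c)|\le2t_{k^*}$. The claim follows from $\tau_n(\gamma)\le\tau_n(\gamma_{k^*})\le2\tau_n(\gamma)$. ∎

### 3.2 Bias and Variance at a Flat Boundary

Let $d=2$ and $p=1$, and let $\mathcal T_+$ coincide with $\{r_2>0\}$ near $c$. Take $h_1=h_2=h$, the anchors $(2jh,0)$ with $|2jh|\le b$, a degree $q\ge1$, and $\rho=b^{q+1}$. Let $K(u)=1\{|u_1|<1\}K_0(|u_2|)$, with $K_0$ positive on $[0,1)$.

Two equivalent kernels describe the limit. The first is $K_*$, the product of $K_0$ and a linear function, determined by $\int_0^1K_*=1$ and $\int_0^1uK_*=0$. The second is the polynomial $L$ of degree at most $q$ with $\int_{-1}^1LP=P(0)$ whenever $\deg P\le q$. Write $\vartheta(t)=\theta(t,0)$.

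**Theorem 3.2.** *Near $c$, let the density $f$ and the conditional variances $\sigma_\pm^2$ be continuous and positive, let $m_\pm\in C^2$ and $\vartheta\in C^{q+1}$, and let Assumption 2.1(c) hold. Suppose that $A$ is large enough, $b\to0$, $h/b\to0$, $nh^2\to\infty$ and $nbh(h^4+b^{2q+2})=O(1)$. Then*
$$\sqrt{nbh}\,\big\{\hat\theta-\theta(c)-h^2\beta_1-b^{q+1}\beta_2\big\}\xrightarrow{d}\mathcal N\left(0,\ \frac{\sigma_+^2(c)+\sigma_-^2(c)}{f(c)}\int_{-1}^1L^2\int_0^1K_*^2\right),$$
*where*
$$\beta_1=\frac{\vartheta''(0)}6+\frac{\partial_{22}m_+(c)-\partial_{22}m_-(c)}2\int_0^1u^2K_*,\qquad\beta_2=\frac{\vartheta^{(q+1)}(0)}{(q+1)!}\int_{-1}^1t^{q+1}L.$$

For example, $q=3$, $h\asymp n^{-2/11}$ and $b\asymp n^{-1/11}$ give a normal limit at rate $n^{-4/11}$. The outcome regressions are still only twice differentiable, and the density is still only continuous.

## 4 Conclusion

We have extended the normal approximation of SIKM to irregular designs and to the faster rates that a smooth treatment effect permits. With two running variables and a boundary satisfying Assumption 3.1, the rate is minimax for every pair of smoothness indices.

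Some questions remain. First, when $s>1$ and $\kappa(1/s-1/\gamma)>2$, we prove the lower bound but no matching upper bound. For $s=2$ and a smooth boundary, this requires at least six running variables. Second, our inference is pointwise, and confidence bands at the faster rate need further work. Third, we have not studied plug-in bandwidths or numerical performance.

## Appendix A. Proof of Theorem 2.1

Throughout the appendices, $C$ and $\eta$ are positive constants that may change from line to line.

**(Step 1) Usable windows.** Condition on the *labels*, which record the half-window, if any, that contains each $R_i$. The half-windows then hold independent i.i.d. samples from their conditional laws.

Fix a half-window with $k\ge1$ points, and consider the bilinear form $E[K_jPP'\mid U_{j\pm}]$. By Assumption 2.2(a), its null polynomials vanish at $z_j$ and, almost surely, at the data. They can therefore be ignored. Let $v$ be the vector of an orthonormal basis modulo these polynomials. The same assumption gives $v'v\le M$ at $z_j$ and on the support.

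The matrix $\hat S=k^{-1}\sum_i K_j(R_i)v(R_i)v(R_i)'$ has the identity as its mean. If its smallest eigenvalue is at least $1/2$, then
$$|w_{ji}|=k^{-1}K_j(R_i)\,|v(z_j)'\hat S^{-1}v(R_i)|\le2M/k,$$
so the half-window is usable. Hoeffding's inequality, applied to each entry of $\hat S$, gives
$$P(\text{a half-window with }k\text{ points is not usable}\mid\text{labels})\le Ce^{-\eta k}.\tag{A.1}$$
With $C\ge1$, this also holds for $k=0$.

Choose $k_0$ so that the bound is at most $1/2$ for $k\ge k_0$. If $\bar\omega_j\ge2k_0$, then $E\omega_j\ge(\bar\omega_j-k_0)/4\ge\bar\omega_j/8$. If $p=0$, then $\hat S\in[0,M]$ is a scalar with mean one, so $P(\hat S\ge1/2)\ge1/(2M)$ for every $k\ge1$. In both cases, for a constant $\eta_0\in(0,1]$,
$$\eta_0\bar\omega_j\le E\omega_j\le\bar\omega_j.\tag{A.2}$$

**(Step 2) Deleting one observation.** Let $\Delta_{ij}$ be the change in $\omega_j$ when observation $i$ is deleted. We claim that
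$$\sum_iE\Delta_{ij}^2\le C\bar\omega_j.\tag{A.3}$$
Condition on the labels, put $k=\min(n_{j+},n_{j-})$, and consider the observations in $U_{j+}$.

If the deletion does not change whether $U_{j+}$ is usable, then $|\Delta_{ij}|\le1\{n_{j+}\le n_{j-}\}$. These terms contribute at most $k$ in total. Otherwise $|\Delta_{ij}|\le k$. By (A.1), applied with $n_{j+}$ and with $n_{j+}-1$ points, this second case has probability at most $Ce^{-\eta n_{j+}}$. It contributes at most $Cn_{j+}k^2e^{-\eta n_{j+}}\le Ck$ in expectation, since $k\le n_{j+}$.

The control side is symmetric, and observations outside the window contribute nothing. Averaging over the labels proves (A.3).

**(Step 3) The second-step Gram matrix.** Let $x_j$ be the vector of values at $z_j$ of a basis that is orthonormal for $\|\cdot\|$. Then $x_j'x_j\le\Lambda$, and $N^{-1}\sum_j\bar\omega_jx_j'x_j$ is at most the number of basis elements. Put $G=N^{-1}\sum_j\omega_jx_jx_j'$.

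The Efron–Stein inequality states that $\operatorname{Var}F\le\sum_iE(F-F_i)^2$ for a function $F$ of independent variables, whenever $F_i$ does not depend on the $i$th variable (Boucheron et al., 2013, Theorem 3.1). We apply it to each entry of $G$. A deletion changes at most one $\omega_j$, so (A.3) gives, in Frobenius norm,
$$E\|G-EG\|_F^2\le\frac C{N^2}\sum_j\bar\omega_j(x_j'x_j)^2\le\frac{C\Lambda}N.$$
Let $\mathcal E=\{\|G-EG\|_F\le\eta_0/2\}$. Then $P(\mathcal E^c)\le C\Lambda/N$. We work on $\mathcal E$ from now on. By (A.2),
$$\frac{\eta_0}2\|Q\|^2\le\frac1N\sum_j\omega_jQ(z_j)^2+\rho^2\|Q\|_*^2\le\frac32\|Q\|^2.$$
Taking $Q=1$ shows that $\hat N\asymp N$. Hence the inner product
$$\langle Q,Q'\rangle_n=\hat N^{-1}\sum_j\omega_jQ(z_j)Q'(z_j)+\rho^2\langle Q,Q'\rangle_*$$
has a norm $\|\cdot\|_n$ equivalent to $\|\cdot\|$.

The stated bound on $\Lambda$ follows from $|Q(z_j)-Q(0)|\le Cb\|Q\|_*$ and Assumption 2.2(b).

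**(Step 4) The weights.** Define $Q^*$ by $\langle Q^*,Q\rangle_n=Q(0)$ for all $Q$. Assumption 2.2(b) gives $\|Q^*\|_n^2=Q^*(0)\le C\|Q^*\|_n$, so $\|Q^*\|_n\le C$. The normal equations of the second step give
$$\hat\theta=\sum_j\ell_j\hat\theta_j,\qquad\ell_j=\omega_jQ^*(z_j)/\hat N.$$
Sums over $j$ now run over the windows with $\omega_j>0$. By the definition of $Q^*$,
$$\sum_j\ell_jQ(z_j)=Q(0)-\rho^2\langle Q^*,Q\rangle_*.\tag{A.4}$$
In particular, $\sum_j\ell_j=1$. The Cauchy–Schwarz inequality and $\|Q^*\|_n\le C$ yield
$$\sum_j|\ell_j|\le C,\qquad\frac1{\hat N}\le\sum_j\frac{\ell_j^2}{\omega_j}\le\frac C{\hat N},\qquad\frac{|\ell_j|}{\omega_j}\le\frac{C\sqrt\Lambda}N.$$

The first-step weights reproduce polynomials of degree $p$, so they sum to one on each side. Together with usability, this gives, for sums over both halves of window $j$,
$$\sum_i|w_{ji}|\le2A,\qquad\frac1{\omega_j}\le\sum_iw_{ji}^2\le\frac{2A^2}{\omega_j},\qquad|w_{ji}|\le\frac A{\omega_j}.$$
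Since $W_i=\pm\ell_jw_{ji}$ for $R_i\in U_{j\pm}$, we conclude that
$$\sum_iW_i^2\asymp\frac1N,\qquad\max_iW_i^2\le\frac{C\Lambda}{N^2}.$$
Assumption 2.1(c) now gives $V_n\asymp1/N$.

**(Step 5) The bias.** In window $j$, expand $m_\pm$ around $z_j$. The first step reproduces the Taylor polynomials, so
$$|E[\hat\theta_j\mid\mathbf R]-\theta(z_j)|\le M\sum_i|w_{ji}||R_i-z_j|^s.$$
Next apply (A.4) to $Q_\theta$, noting that $Q_\theta(0)=\theta(c)$. We obtain $|B_n|\le\bar B_n$, where
$$\bar B_n=M\Big\{\sum_j|\ell_j|\Big(\sum_i|w_{ji}||R_i-z_j|^s+|z_j|^\gamma\Big)+\rho^2\|Q^*\|_*\Big\}.\tag{A.5}$$
Step 4 and $\rho\|Q^*\|_*\le\|Q^*\|_n$ give $\bar B_n\le C(h^s+b^\gamma+\rho)$.

**(Step 6) Normal approximation.** Given $\mathbf R$, the variable $\hat\theta-\theta(c)-B_n=\sum_iW_i\varepsilon_i$ is a sum of independent centered terms. Its Lyapunov ratio satisfies
$$V_n^{-1-\delta/2}\sum_iE[|W_i\varepsilon_i|^{2+\delta}\mid\mathbf R]\le C\Big(\frac{\max_iW_i^2}{\sum_iW_i^2}\Big)^{\delta/2}\le C\Big(\frac\Lambda N\Big)^{\delta/2}.\tag{A.6}$$
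For $\delta\in(0,1]$, the Berry–Esseen theorem bounds the Kolmogorov distance of the standardized sum from $\Phi$ by a constant times this ratio (Petrov, 1975, Chapter V).

**(Step 7) The variance estimator.** Put $\|y\|_W^2=\sum_iW_i^2y_i^2$. Let $\Pi$ be the corresponding orthogonal projection onto the two side indicators, so that $\hat V_n^{1/2}=\|Y-\Pi Y\|_W$. On $I(0,b+h)$, each of $m_\pm$ is within $C(b+h)^{\min(s,1)}$ of a constant. Hence
$$\big|\hat V_n^{1/2}-\|\varepsilon\|_W\big|\le C(b+h)^{\min(s,1)}N^{-1/2}+\|\Pi\varepsilon\|_W.$$
Direct calculation gives $E[\|\Pi\varepsilon\|_W^2\mid\mathbf R]\le C\max_iW_i^2=o(1/N)$.

For independent centered $X_i$ and $1\le r\le2$, one has $E|\sum X_i|^r\le2\sum E|X_i|^r$ (von Bahr and Esseen, 1965). Apply this with $r=1+\delta/2$ to the centered variables $W_i^2\varepsilon_i^2/V_n$. By (A.6), $\|\varepsilon\|_W^2/V_n\to_p1$. Thus $\hat V_n/V_n\to_p1$, and Slutsky's lemma completes the proof. ∎

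## Appendix B. Proof of Theorem 3.1(i)

Steps 1–3 hold for any $h_1=\dots=h_d=h\le b$ with $b$ small, and any $\rho\ge b^\gamma$. They verify Assumption 2.2(a) and (b) with a larger constant in place of $M$.

**(Step 1) The anchors.** If $\kappa>d-1$, start from the set $\{0\}$. If $\kappa=d-1$, start from
$$\big\{\zeta(2Mhu):u\in\{0,\dots,k\}^{d-1}\big\},\qquad k=\lfloor b/(2M^2h)\rfloor.\tag{B.1}$$
These points lie in $\mathcal B\cap I(0,b)$ and are at least $2h$ apart. Extend the starting set to a maximal set with these two properties. The windows are then disjoint.

The cubes $I(z_j,h/2)$ are disjoint subsets of $I(0,2b)$, and the cubes $I(z_j,2h)$ cover $\mathcal B\cap I(0,b)$. Assumption 3.1(b) therefore gives $J\asymp(b/h)^\kappa$.

**(Step 2) Within windows.** By Assumption 3.1(a), each $U_{j\pm}$ contains a set of volume $\eta h^d$ on which $K_j\ge\eta$. In particular, $P(R_i\in U_{j\pm})\asymp h^d$.

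Normalize a polynomial $P$ of degree at most $p$ so that the maximum of $|P|$ on $I(z_j,h)$ is one. By rescaling and compactness, the fraction of this cube on which $|P|\le t$ tends to zero with $t$, uniformly in $P$. Hence $E[K_jP^2\mid U_{j\pm}]\ge\eta$, which is Assumption 2.2(a).

We also have
$$\bar\omega_j\asymp nh^d\min(1,nh^d).\tag{B.2}$$
The upper bound holds because $\min(n_{j+},n_{j-})$ is at most both $n_{j+}$ and $n_{j+}n_{j-}$. If $nh^d$ exceeds a large constant, the lower bound follows from Chebyshev's inequality for the two counts. Otherwise it follows from $P(n_{j+}=n_{j-}=1)\ge\eta(nh^d)^2$.

**(Step 3) Across windows.** By (B.2), it suffices to show that
$$Q(0)^2\le C\Big\{J^{-1}\sum_jQ(z_j)^2+b^{2\gamma}\|Q\|_*^2\Big\}.\tag{B.3}$$
If $b/h$ is bounded, then $J$ is bounded, and (B.3) holds because $0$ is an anchor. We may thus assume that $b/h$ exceeds a large constant.

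*The case $\kappa=d-1$.* Let $\zeta_0$ be the Taylor polynomial of $\zeta$ at $0$, and put $P=Q\circ\zeta_0$. This polynomial has bounded degree, satisfies $P(0)=Q(0)$, and obeys
$$|Q(\zeta(u))-P(u)|\le C\|Q\|_*|u|^\gamma.$$
For large $k$, Riemann sums and equivalence of norms bound $P(0)^2$ by a constant times the average of $P^2$ over the grid $2Mh\{0,\dots,k\}^{d-1}$. The points (B.1) make up at least a fixed fraction of the anchors, so (B.3) follows.

*The case $\kappa>d-1$.* Normalize $Q$ so that the maximum of $|Q|$ on $I(0,b)$ is one. We claim that
$$\int_{I(0,b)}Q^2\,d\mu\ge\eta b^\kappa.$$
Inequalities of this kind go back to Jonsson and Wallin (1984). If the claim fails, rescale to $I(0,1)$, divide the measures by $b^\kappa$, and pass to limits along a subsequence. This gives a nonzero measure, carried by the zero set of a nonzero polynomial, that assigns mass at most $Ct^\kappa$ to cubes of radius $t$. But the zero set has Hausdorff dimension at most $d-1<\kappa$, so it is null for such a measure. This contradiction proves the claim.

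The polynomial $Q$ has Lipschitz constant at most $C/b$ on $I(0,b)$. Covering by the cubes $I(z_j,2h)$ therefore gives
$$\eta b^\kappa\le Ch^\kappa\sum_j\{Q(z_j)^2+(h/b)^2\}.$$
For large $b/h$, this bounds $J^{-1}\sum_jQ(z_j)^2$ below by a positive constant. Since $|Q(0)|\le1$, (B.3) follows.

**(Step 4) The rate.** Steps 1 and 2 give $N\asymp nb^\kappa h^{d-\kappa}\min(1,nh^d)$. By its definition, $\tau_n$ solves
$$\tau^2\,n\,\tau^{\kappa/\gamma+(d-\kappa)/s}\min(1,n\tau^{d/s})=1.\tag{B.4}$$
The stated tuning thus gives $N\asymp\tau_n^{-2}$, $h^s+b^\gamma+\rho\asymp\tau_n$, and $\Lambda/N\le C(\tau_n^2+b^2)\to0$.

It remains to check Assumption 2.2(c). If $s\le1$, then $p=0$. Otherwise (3.1) gives $n\tau_n^{d/s}\ge1$, so $nh^d\ge C_0^d$. Then (B.2) gives $\bar\omega_j\ge2k_0$ for large $C_0$. Theorem 2.1 now applies. ∎

## Appendix C. Proof of Theorem 3.1(ii)

We perturb the density and the regression with the same random signs, following an idea of Robins et al. (2009) and Kennedy et al. (2024). Bumps whose squares sum to one are used by Aronow and Lopatto (2026), and the separation of isolated from clustered observations appears in Shen et al. (2020).

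**(Step 1) The models.** Put $h=\tau_n^{1/s}$ and $b=\tau_n^{1/\gamma}$, so $h\le b$. Define
$$S=\{r:|r|\le b,\ \operatorname{dist}(r,\mathcal B)\le h\},\qquad S'=\{r:|r|\le3b,\ \operatorname{dist}(r,\mathcal B)\le3h\}.$$
The covering argument in Step 1 of Appendix B shows that $S'$ has volume at most $Cb^\kappa h^{d-\kappa}$. Let $v=(1/2,0,\dots,0)$. For large $n$, the sets $S'$ and $S'+v$ are disjoint and lie in the interior of $I(0,1)$.

We use three smooth ingredients.

- Let $\psi(r)=\psi_0(r/b)$, where $\psi_0$ takes values in $[0,1]$, equals one near $0$, and vanishes outside $I(0,1)$.
- Let $\chi$ be the convolution of $1_{\mathcal T_+}$ with a fixed smooth probability density rescaled to have support in $I(0,h)$. Put $e=1_{\mathcal T_+}-\chi$. Then $|e|\le1$, and $\psi e$ vanishes outside $S$.
- Let $\varphi_k(r)=\varphi(r/h-k)$ for $k\in\mathbb Z^d$, where $\varphi$ vanishes outside $(-1,1)^d$ and $\sum_k\varphi_k^2=1$.

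With independent fair signs $\lambda_k$, put $g_\lambda=\sum_k\lambda_k\varphi_k$, summing over those $k$ for which $\varphi_k$ is not identically zero on $S$. Then $|g_\lambda|\le2^d$, and $g_\lambda$ vanishes outside $S'$. Also $E_\lambda g_\lambda=0$ everywhere and $E_\lambda g_\lambda^2=1$ on $S$.

Let $\xi_\lambda=2^{-d-1}1_S\,e\,g_\lambda$, so that $|\xi_\lambda|\le1/2$. For $\nu=\pm1$ and a small constant $a>0$, define on $I(0,1)$
$$f(r)=2^{-d}\{1+\xi_\lambda(r)-\xi_\lambda(r-v)\},$$
$$m_-=-\nu a\tau_n\psi\,(\chi+2^{d+1}g_\lambda),\qquad m_+=m_-+\nu a\tau_n\psi.$$
The observed regression function is $\nu m_\lambda$, where $m_\lambda=a\tau_n\psi(e-2^{d+1}g_\lambda)$ vanishes outside $S'$. Let $Y\in\{-1,1\}$ have this conditional mean.

The function $f$ is a density with values in $[1/M,M]$. Derivatives of $m_\pm$ of order $l\le\lceil s\rceil$ are bounded by $Cah^{s-l}$, so $m_\pm\in\mathcal H^s(M)$ for small $a$. Moreover, $\theta(c)=\nu a\tau_n$ and
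$$|\theta(z)-\theta(c)|\le Ca\tau_n(|z|/b)^\gamma=Ca|z|^\gamma.$$
Assumption 2.1(c) holds because $|m_\lambda|\le1/2$. All these models therefore belong to $\mathcal P(s,\gamma)$.

**(Step 2) Isolated observations carry no information.** Put $Z_i=R_i-v$ if $R_i\in S'+v$, and $Z_i=R_i$ otherwise. The law of $Z_i$ has a bounded density and does not depend on $(\nu,\lambda)$. If $Z_i\notin S'$, then $Y_i$ is a fair sign. Given $Z_i=z\in S'$,
$$P(R_i=z,\,Y_i=y)=\frac{\{1+\xi_\lambda(z)\}\{1+\nu y\,m_\lambda(z)\}}4,\qquad P(R_i=z+v,\,Y_i=y)=\frac{1-\xi_\lambda(z)}4.$$
The average of this law over $\lambda$ does not depend on $\nu$, because
$$E_\lambda[(1+\xi_\lambda)m_\lambda]=a\tau_n\psi e\,(1-1_SE_\lambda g_\lambda^2)=0.$$

Call $i$ *crowded* if $Z_i\in S'$ and $|Z_i-Z_{i'}|<2h$ for some $i'\ne i$. The conditional law above involves only the signs with $\varphi_k(z)\neq0$. An observation that is not crowded therefore shares no sign with any other.

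Let $\bar P_\nu$ be the law of the sample averaged over $\lambda$. Under $\bar P_\nu$, given all the $Z_i$, the uncrowded observations are independent of one another and of the crowded ones. Their law does not depend on $\nu$.

**(Step 3) The remaining divergence.** For fixed $\lambda$ and $Z_i$, the Kullback–Leibler divergence between the laws of one observation under $\nu=1$ and $\nu=-1$ is at most $4\sup m_\lambda^2\le Ca^2\tau_n^2$. The chain rule, Step 2 and joint convexity give
$$\mathrm{KL}(\bar P_1,\bar P_{-1})\le Ca^2\tau_n^2\,E[\#\text{crowded}]\le Ca^2\tau_n^2\,nb^\kappa h^{d-\kappa}\min(1,nh^d)=Ca^2,$$
where the last equality is (B.4).

For small $a$, Pinsker's inequality bounds the total variation distance by $1/2$. An estimator with error less than $a\tau_n$ has the sign of $\nu$. Its error is therefore at least $a\tau_n$ with probability at least $1/4$ under one of the models.

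Finally, mollifying $f-2^{-d}$ gives continuous densities with the same bounds that converge to $f$ in $L^1$. For fixed $n$, the laws of the sample converge in total variation. The lower bound thus persists over continuous densities. ∎

## Appendix D. Proof of Theorem 3.2

**(Step 1) The design.** Uniformly in $j$, we have $En_{j\pm}=2nh^2f(c)\{1+o(1)\}$. The law of $(R_i-z_j)/h$ given $R_i\in U_{j\pm}$ converges in total variation to the uniform law on a half-square, also uniformly in $j$. Hence Assumption 2.2(a) and (c) hold. Riemann sums give Assumption 2.2(b) and $\Lambda=O(1)$. The proof of Theorem 2.1 uses Assumption 2.1 only on $I(0,b+h)$, so the theorem applies with $s=2$ and $\gamma=q+1$.

By (A.1), $\omega_j/\{2nh^2f(c)\}\to1$ in $L^1$, uniformly in $j$. Since $J\sim b/h$,
$$\frac{\hat N}{2nbhf(c)}\to_p1,\qquad\sum_j\Big|\frac{\omega_j}{\hat N}-\frac1J\Big|\to_p0.\tag{D.1}$$

**(Step 2) The second-step weights.** Monomials involving $r_2$ vanish at the anchors, so they do not appear in $Q^*$. In the variable $t=r_1/b$, the penalty on the coefficient of $t^k$ is $\rho^2b^{-2k}\le b^2$. By (D.1), $\langle P,P'\rangle_n\to_p\frac12\int_{-1}^1PP'$ for polynomials in $t$. Hence $Q^*(bt,0)\to_p2L(t)$ coefficientwise, and $\|Q^*\|_*=O_p(b^{-q})$.

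Apply (A.4) to the Taylor polynomial of $\vartheta$ of degree $q$. The penalty term is $O_p(b^{q+2})$, so
$$\sum_j\ell_j\theta(z_j)-\theta(c)=b^{q+1}\{\beta_2+o_p(1)\}.$$

**(Step 3) The first-step moments.** When $\omega_j>0$, define
$$X_j=h^{-2}\{E[\hat\theta_j\mid\mathbf R]-\theta(z_j)\},\qquad X_j'=\omega_j\operatorname{Var}(\hat\theta_j\mid\mathbf R),$$
and set both to zero otherwise. Usability bounds these variables by a constant.

Write $u_i=(R_i-z_j)/h$. By the law of large numbers, $n_{j\pm}w_{ji}=K_*(|u_{i2}|)+o_p(1)$, uniformly over the observations in a given window. Under the limiting weights, the moments of $u_1^2$, $u_1u_2$ and $u_2^2$ are $1/3$, $0$ and $\int_0^1u^2K_*$. A second-order Taylor expansion and continuity of the variances then give
$$X_j\to_p\beta_1,\qquad X_j'\to_p\{\sigma_+^2(c)+\sigma_-^2(c)\}\int_0^1K_*^2.$$
These limits hold along every sequence $j=j_n$. By boundedness, the absolute errors averaged over $j$ tend to zero in mean. By (D.1), the same holds in probability with the weights $\omega_j/\hat N$.

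Combining this with Step 2, we obtain
$$B_n=h^2\beta_1+b^{q+1}\beta_2+o_p(h^2+b^{q+1}),$$
$$\hat NV_n=\sum_j\frac{\omega_j}{\hat N}Q^*(z_j)^2X_j'\ \to_p\ 2\{\sigma_+^2(c)+\sigma_-^2(c)\}\int_{-1}^1L^2\int_0^1K_*^2.$$
The result follows from Theorem 2.1, (D.1) and Slutsky's lemma. ∎
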